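\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,url}

\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\SE}{\ensuremath{\mathsf{SE(3)}}}
\renewcommand{\Re}{\ensuremath{\mathbb{R}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{prop}{Proposition}

\title{\LARGE \bf An Exact Criterion for Robust Almost Global Stability of Nonchaotic Systems, with Application to Quadrotor Attitude Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper determines when almost global stability survives time-varying uncertainties that are small together with their first state derivatives. The system is a smooth vector field on a compact trapping region, and its undesired chain components are assumed to have zero topological entropy. Robustness holds if and only if the leading Selgrade bundle expands volume over each of these components. The worst-case rate of escape from each component is computed exactly. For continua of equilibria, the criterion is a test on sums of eigenvalues. An unstable eigenvalue at every undesired equilibrium is not enough: a polynomial gradient system on $\SO$ has this property, yet an arbitrarily small bias traps an open set of attitudes upside down. The robust attitude controller of Lee, Leok and McClamroch is shown to reach any tolerance from almost every initial state, provided that its boundary layer is thin and the uncertainty has a bounded state derivative and a bound strictly below the design value.
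\end{abstract}

\section{INTRODUCTION}

No continuous state feedback stabilizes the attitude of a rigid body globally~\cite{BB}. Smooth controllers are therefore designed to be almost globally stable, so that they fail only on a set of measure zero. The usual proof has two steps. An energy function shows that every solution approaches an equilibrium, and linearization shows that each undesired equilibrium has an unstable eigenvalue~\cite{Kod,CSM,Gey}. Doubts about the robustness of this guarantee are a main motivation for hybrid designs~\cite{MST,WT}.

Lee, Leok and McClamroch~\cite{LLM} construct robust controllers for a quadrotor, and they argue that flight modes can be concatenated without reachability analysis because each mode is almost global. Their robustness estimates are derived on sublevel sets that exclude the undesired equilibria. They do not show that the exceptional set remains null when the uncertainty acts. A particular difficulty is that these equilibria are not isolated. They form a projective plane, along which a small disturbance can move the state freely.

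The relevant notion is Angeli's almost input-to-state stability~\cite{Ang}. Sufficient conditions have been obtained from density functions~\cite{Ran,Ang,Vas}. The closest result is due to Angeli and Praly~\cite{AP}. They prove robustness to small inputs when there is a strict Lyapunov function and the undesired equilibria are \emph{isolated} and exponentially unstable. The theory in~\cite{AE} allows more general invariant sets, but it bounds the distance to their union and not to the target. Other results treat cascades with hyperbolic equilibria~\cite{WKK}, switching with density functions~\cite{KKW}, and almost global attractivity without disturbances~\cite{LW}.

This paper gives a necessary and sufficient condition. We consider a smooth system on a compact trapping region, with time-varying uncertainties that are small in the $C^1$ norm. Suppose that the undesired chain components have zero entropy, as they do whenever every solution approaches the set of equilibria. Then almost global stability is robust exactly when the leading bundle of the linearization expands volume over each component. In that case, the volume of unsettled initial states decays exponentially, uniformly over the uncertainties. Otherwise, an arbitrarily small periodic input creates a spurious attractor. We also find the exact worst-case escape rate from each component.

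Two consequences concern attitude control. The theorem of~\cite{AP} becomes false if isolation is dropped, even for a polynomial gradient system on $\SO$. On the other hand, the attitude mode of~\cite{LLM} is almost global under large uncertainties, if they have a bounded state derivative, the design bound has a strict margin, and the boundary layer is thin. The position mode is not treated here.

The methods come from smooth dynamics. Volume expansion of an extremal bundle is known there as the obstruction to creating sinks by $C^1$ perturbations~\cite{BDP}. Equalization of exponents along periodic orbits is studied in~\cite{BGV,BoBo}, and our short proof of the version needed here uses the exterior power argument of~\cite{BV}. Estimates of escape by pressure go back to~\cite{BR,You}, with related estimates for dominated splittings and control systems in~\cite{CCE,KD}. What is new, to our knowledge, is that the two kinds of estimate meet for time-varying uncertainties, which gives the rate formula and the criterion.

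Section~\ref{sec:model} introduces the model. Section~\ref{sec:escape} treats a single undesired component, and Section~\ref{sec:global} gives the criterion. The attitude mode is analyzed in Section~\ref{sec:att}, and the counterexample is in Section~\ref{sec:ex}. Proofs are collected in the Appendix.

\section{SYSTEM MODEL}\label{sec:model}

Let $X$ be a smooth vector field, with flow $\varphi_t$, on an $n$-dimensional Riemannian manifold $\M$. Let $N\subset\M$ be a compact domain with smooth boundary, along which $X$ points strictly inward. The case of a compact manifold $N=\M$ without boundary is included. The \emph{target} $A$ is a compact, invariant, asymptotically stable subset of the interior of $N$.

The uncertain system is
\begin{align}
\dot x = X(x)+\Delta(t,x).\label{eqn:sys}
\end{align}
We write $\Delta\in\DD_\delta$ if $\Delta$ is measurable in $t$, is $C^1$ in $x$, and
\begin{align}
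\|\Delta(t,x)\|\le\delta,\qquad \|\nabla\Delta(t,x)\|\le\delta .
\end{align}
Its variation in time is unrestricted. Some bound on $\nabla\Delta$ is needed, since a perturbation that is merely small in size can turn any equilibrium into a sink.

The solution map of \eqref{eqn:sys} from time $0$ to time $t$ is denoted by $\varphi^\Delta_t$. We always take $\delta\le1$ so small that $N$ is positively invariant. By Liouville's formula, with $b=n+\max_N|\operatorname{div}X|$,
\begin{align}
\vol\{x\in N\,|\,\varphi^\Delta_t(x)\in B\}\le e^{bt}\vol B\label{eqn:Liou}
\end{align}
for every measurable set $B$.

We also consider systems $\dot x=f(x,u)$, where $f$ is smooth, $u\in\Re^m$, and $f(\cdot,0)=X$. Such an $f$ is called an \emph{input channel}. One particular channel is
\begin{align}
\dot x = X(x)+\sum_{k=1}^m u_kY_k(x),\label{eqn:univ}
\end{align}
where the $Y_k$ are fixed, smooth, compactly supported fields such that, at each $x\in N$, the pairs $(Y_k(x),\nabla Y_k(x))$ span all pairs of a tangent vector and an endomorphism. They are obtained by cutting off affine fields in finitely many charts.

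An \emph{$\epsilon$-chain} is a sequence $y_0,\ldots,y_k$, $k\ge1$, with times $t_i\in[1,2]$ such that $\dist(\varphi_{t_i}(y_i),y_{i+1})\le\epsilon$. Two points of $N$ are \emph{chain equivalent} if $\epsilon$-chains join them in both directions for every $\epsilon>0$. This relation is closed. The points equivalent to themselves form the compact chain recurrent set, and its equivalence classes are the \emph{chain components}.

Each component is compact, connected and invariant. It is also \emph{chain transitive}: any two of its points are joined by $\epsilon$-chains inside it, for every $\epsilon$~\cite{Con}. A component is either contained in $A$ or disjoint from the basin of $A$. In the second case we call it \emph{undesired}.

Throughout, $C$ and $c$ denote positive constants that may change between occurrences. The extreme eigenvalues of a symmetric matrix are written $\lambda_m(\cdot)$ and $\lambda_M(\cdot)$.

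\section{ESCAPE FROM AN UNDESIRED COMPONENT}\label{sec:escape}

In this section, $K$ is any compact, invariant, chain transitive set in the interior of $N$.

\subsection{Expansion Rates}

A splitting $\mathsf T_K\M=E_1\oplus\cdots\oplus E_\ell$ into continuous invariant subbundles is \emph{exponentially separated} if
\begin{align}
\|D\varphi_t v\|\le Ce^{-ct}\|D\varphi_t u\|\label{eqn:sep}
\end{align}
for all $t\ge0$, $x\in K$, and unit vectors $u\in E_i(x)$, $v\in E_j(x)$ with $i<j$. We use the following classical theorem.

\begin{prop}{(Selgrade Decomposition)}\label{prop:Sel}
There is an exponentially separated splitting $E_1\oplus\cdots\oplus E_\ell$ such that
\begin{itemize}
\item[(i)] every exponentially separated splitting is obtained by grouping consecutive summands of it;
\item[(ii)] the flow induced on the bundle of lines in each $E_i$ is chain transitive.
\end{itemize}
\end{prop}
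\begin{proof}
This is proved in~\cite{Sel} and~\cite[Sec.~5.2]{CK}.
\end{proof}

We call $E_1$ the \emph{leading bundle}. Define the continuous functions
\begin{align*}
s_i(x)=\frac{d}{dt}\Big|_{t=0}\log\big|\det D\varphi_t|_{E_i(x)}\big|,\qquad
\sigma_j=\sum_{i\le j}s_i,
\end{align*}
with $\sigma_0=0$. Let $\nu$ range over the invariant probability measures on $K$, and put
\begin{align}
\kappa(K)=\min_\nu\;\max_{0\le j\le\ell}\int\sigma_j\,d\nu\;\ge0.\label{eqn:kappa}
\end{align}
The mean exponents $\chi_i(\nu)=\int s_i\,d\nu/\dim E_i$ decrease with $i$, by \eqref{eqn:sep}. Hence
\begin{align}
\max_j\int\sigma_j\,d\nu=\sum_i\dim E_i\,\max\{\chi_i(\nu),0\}.\label{eqn:plus}
\end{align}
In particular, $\kappa(K)>0$ if and only if
\begin{align}
\int s_1\,d\nu>0\quad\text{for every invariant }\nu.\label{eqn:crit}
\end{align}
When \eqref{eqn:crit} holds, we say that the leading bundle \emph{expands volume}.

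\subsection{Worst-Case Escape Rate}

For an open neighborhood $V\subset N$ of $K$, the largest volume that an uncertainty can hold in $V$ until time $T$ is
\begin{align*}
S(V,\delta,T)=\sup_{\Delta\in\DD_\delta}\vol\{x\,|\,\varphi_t^\Delta(x)\in V,\ 0\le t\le T\}.
\end{align*}
The \emph{worst-case escape rate} is
\begin{align}
\rho(K)=\sup_{V,\,\delta>0}\ \liminf_{T\to\infty}-\frac1T\log S(V,\delta,T).
\end{align}
The supremum is a monotone limit as $V$ shrinks to $K$ and $\delta\to0$.

Let $h(K)$ and $P(\cdot)$ be the topological entropy and pressure of the flow on $K$. For a probability vector $w=(w_0,\ldots,w_\ell)$, let $\sigma_w=\sum_jw_j\sigma_j$.

\begin{prop}{(Worst-Case Escape Rate)}\label{prop:rate}
We have
\begin{align}
\kappa(K)-h(K)\le-\min_wP(-\sigma_w)\le\rho(K)\le\kappa(K).\label{eqn:rate}
\end{align}
In particular, $\rho(K)=\kappa(K)$ if $h(K)=0$.

If $\kappa(K)=0$, then for every neighborhood $V$ of $K$ there are periodic inputs, with arbitrarily small $\|u\|_\infty$, for which \eqref{eqn:univ} has an exponentially stable periodic solution in $V$.
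\end{prop}
\begin{proof}
The lower bounds are proved in Appendix~\ref{app:low}, and the remaining claims in Appendix~\ref{app:up}.
\end{proof}

Formula \eqref{eqn:kappa} describes what a small uncertainty can do. It chooses how the state divides its time over $K$, and it equalizes the exponents within each $E_i$. It cannot exchange expansion between different bundles.

\section{ROBUST ALMOST GLOBAL STABILITY}\label{sec:global}

\subsection{The Criterion}

The main result is the following.

\begin{prop}{(Criterion for Robust Almost Global Stability)}\label{prop:main}
Suppose that every undesired component has zero topological entropy. Then the following are equivalent.
\begin{itemize}
\item[(i)] For each neighborhood $U$ of $A$ there is $\delta>0$ such that, for every $\Delta\in\DD_\delta$, the solution from almost every $x\in N$ eventually remains in $U$.
\item[(ii)] For each input channel there are $\delta>0$ and a class $\mathcal K$ function $\gamma$ such that, for every measurable input with $\|u\|_\infty\le\delta$ and almost every $x(0)\in N$,
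\begin{align*}
\limsup_{t\to\infty}\dist(x(t),A)\le\gamma(\|u\|_\infty).
\end{align*}
\item[(iii)] For each neighborhood $U$ of $A$ there are $\delta,C,\lambda>0$ such that, for all $\Delta\in\DD_\delta$ and $T\ge0$,
\begin{align*}
\vol\{x\in N\,|\,\exists\, t\ge T:\ \varphi^\Delta_t(x)\notin U\}\le Ce^{-\lambda T}.
\end{align*}
\item[(iv)] The leading bundle expands volume over every undesired component.
\end{itemize}
The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii)$\Rightarrow$(iv) hold without the entropy assumption.
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

The null sets in (i) and (ii) depend on the uncertainty, but the constants in (iii) do not. If $N=\M$, the restriction on $\|u\|_\infty$ can be removed by enlarging $\gamma$, and (ii) is the property defined in~\cite{Ang}. There may be infinitely many components, and they need not be manifolds or satisfy any hyperbolicity assumption. If every solution approaches the set of equilibria, all invariant measures are carried by that set, so the entropy assumption holds.

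The entropy assumption cannot simply be deleted. Take the product of a transitive Anosov flow with $\dot y=\sin^3y$ on the circle. The set $\{y=\pi\}$ is almost globally stable and (iv) holds, but the term $-\delta\sin y$ makes $\{y=0\}$ attracting.

Some chaotic components can nevertheless be allowed, because the proof of (iii) uses only $\rho(K)>0$. For a hyperbolic basic set that is not an attractor, the pressure of minus the unstable expansion rate is negative~\cite{BR}. Then $\rho(K)>0$ follows from \eqref{eqn:rate}.

\subsection{Continua of Equilibria}

For the gradient flow of a smooth function, the chain components are the connected components of the critical set. This follows from Sard's theorem and~\cite[Prop.~6.4]{Ben}. For such components the criterion involves only eigenvalues.

Let $K$ be a compact connected set of equilibria, which is necessarily chain transitive. Let $\alpha_1(x)\ge\cdots\ge\alpha_n(x)$ be the real parts of the eigenvalues of $DX(x)$. Call $p$ a \emph{gap index} if $p\in\{0,n\}$, or if $\alpha_p(x)>\alpha_{p+1}(x)$ at \emph{every} $x\in K$. Let $p_*$ be the smallest positive gap index.

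\begin{prop}{(Eigenvalue Test)}\label{prop:eig}
For such a set $K$,
\begin{align}
\rho(K)=\min_\nu\max_{p}\int(\alpha_1+\cdots+\alpha_p)\,d\nu,\label{eqn:eigrate}
\end{align}
where $\nu$ ranges over all probability measures on $K$, and $p$ over the gap indices. The leading bundle expands volume if and only if
\begin{align}
\alpha_1(x)+\cdots+\alpha_{p_*}(x)>0\quad\text{for all }x\in K.\label{eqn:test}
\end{align}
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{app:eig}.
\end{proof}

For a single equilibrium, \eqref{eqn:test} reads $\alpha_1>0$. This is the condition of~\cite{AP}, which is therefore also necessary when all input channels are allowed. If the number of unstable eigenvalues is positive and constant on $K$, then \eqref{eqn:test} holds, and $\rho(K)$ is the minimum over $K$ of the sum of their real parts. In general, \eqref{eqn:test} is strictly stronger than $\alpha_1>0$, as Section~\ref{sec:ex} shows.

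\subsection{Concatenation of Modes}

The uniform estimate (iii) gives a precise form to the switching argument of~\cite{LLM}.

\begin{prop}{(Concatenation of Modes)}\label{prop:cat}
Let finitely many modes $(X_k,A_k)$ share the region $N$ and satisfy (iii). Let $U_k$ be a compact neighborhood of $A_k$ in its basin.
\begin{itemize}
\item[(a)] There are $\delta,C,\lambda,b>0$ with the following property. For any prescribed switching times $0=t_0<t_1<\cdots$, any sequence of modes and any $\Delta\in\DD_\delta$, the initial states for which some segment ends outside the set $U_k$ of its mode have volume at most
\begin{align*}
C\sum_i\exp\big(bt_i-\lambda(t_{i+1}-t_i)\big).
\end{align*}
\item[(b)] Suppose that $A_1$ is an exponentially stable equilibrium outside the basin of $A_2$. Let $\Delta=0$, and switch from mode $1$ to mode $2$ at time $t_1$. There is $c>0$ such that the volume of initial states that visit $U_2$ during $[t_1,(1+c)t_1]$ tends to zero as $t_1\to\infty$.
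\end{itemize}
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{app:eig}.
\end{proof}

Thus reachability analysis can be omitted, up to a set of small volume, if the duration of each mode grows in proportion to the time already elapsed. In general, no fixed dwell time is sufficient.

\section{ATTITUDE CONTROLLED FLIGHT MODE}\label{sec:att}

\subsection{Attitude Tracking Controller}

The attitude of a quadrotor with inertia matrix $J$ obeys
\begin{align*}
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M+\Delta_R,
\end{align*}
where $\hat xy=x\times y$, and $\vee$ is the inverse of the hat map. For a smooth command with $\dot R_d=R_d\hat\Omega_d$, put $R_e=R_d^TR$ and
\begin{gather*}
\Psi=\tfrac12\tr(I-R_e),\qquad e_R=\tfrac12(R_e-R_e^T)^\vee,\\
e_\Omega=\Omega-R_e^T\Omega_d,\qquad e_A=e_\Omega+c_2J^{-1}e_R.
\end{gather*}
The controller of~\cite{LLM} is
\begin{align*}
M&=-k_Re_R-k_\Omega e_\Omega+\Omega\times J\Omega\\
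&\quad-J(\hat\Omega R_e^T\Omega_d-R_e^T\dot\Omega_d)+\mu_R,\\
\mu_R&=-\frac{\delta_R^2e_A}{\delta_R\|e_A\|+\epsilon_R},
\end{align*}
with positive constants $k_R,k_\Omega,c_2,\delta_R,\epsilon_R$. The closed loop is
\begin{align}
\dot R_e=R_e\hat e_\Omega,\quad J\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega+\mu_R+\Delta_R.\label{eqn:cl}
\end{align}
As in~\cite{LLM}, $c_2$ is chosen so small that
\begin{align}
W_2=\begin{bmatrix}\frac{c_2k_R}{\lambda_M(J)}&-\frac{c_2k_\Omega}{2\lambda_m(J)}\\[2pt]
-\frac{c_2k_\Omega}{2\lambda_m(J)}&k_\Omega-c_2\end{bmatrix}\succ0.\label{eqn:W2}
\end{align}

\subsection{Almost Global Robustness}

Let $\Delta_R(t,R_e,e_\Omega)$ be measurable in $t$ and $C^1$ in the state, with
\begin{align}
\|\Delta_R\|\le\delta_0<\delta_R,\qquad\|D_{(R_e,e_\Omega)}\Delta_R\|\le L.\label{eqn:DR}
\end{align}
Neither $\delta_0$ nor $L$ is assumed small. Volume on $\SO\times\Re^3$ is the product of Haar and Lebesgue measure.

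\begin{prop}{(Almost Global Robustness of the Attitude Mode)}\label{prop:att}
Assume \eqref{eqn:W2}. Fix $\delta_0<\delta_R$, $L$, a tolerance $r>0$, and a rate
\begin{align}
0<\lambda<c_2/\lambda_M(J).\label{eqn:lam}
\end{align}
For every sufficiently small $\epsilon_R$, the following holds. For each $B>0$ there is $C$ such that, for every command and every $\Delta_R$ satisfying \eqref{eqn:DR}, the initial states with $\|e_\Omega(0)\|\le B$ and
\begin{align*}
\Psi(t)+\|e_\Omega(t)\|^2>r^2\quad\text{for some }t\ge T
\end{align*}
have volume at most $Ce^{-\lambda T}$. In particular, from almost every initial state in $\SO\times\Re^3$, we have $\Psi+\|e_\Omega\|^2\le r^2$ for all large $t$.
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{app:att}.
\end{proof}

The term $\mu_R$ turns a large uncertainty in the moment into a $C^1$-small uncertainty in the kinematics $e_\Omega=-c_2J^{-1}e_R$. The bound in \eqref{eqn:lam} is the exact worst-case escape rate of these kinematics from the rotations by $180^\circ$.

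\section{A COUNTEREXAMPLE ON $\SO$}\label{sec:ex}

Consider the polynomial attitude error function
\begin{align*}
\Psi_\eta(R)&=36-F(R)^2+\eta H(R),\\
F(R)&=2+R_{33}+\tr R,\\
H(R)&=h_1(R_{11})R_{13}^2+h_2(R_{11})R_{23}^2,
\end{align*}
where $h_1(c)=c^2+c-\frac14$ and $h_2(c)=c^2-c-\frac14$. Let $e_\eta(R)\in\Re^3$ be its left-trivialized gradient. Gradient feedback with a yaw rate bias $d(t)$ gives
\begin{align}
\dot R=R\,\big(-e_\eta(R)+d(t)e_3\big)^\wedge.\label{eqn:ex}
\end{align}

\begin{prop}{(Unstable Eigenvalues Are Not Enough)}\label{prop:ex}
For every sufficiently small $\eta>0$:
\begin{itemize}
\item[(i)] The identity is a nondegenerate minimum of $\Psi_\eta$, and the Hessian has a negative eigenvalue at every other critical point. For $d=0$, the identity is almost globally asymptotically stable.
\item[(ii)] Let $d(t)=\delta(1+t)^{-\beta}$, with any $\delta>0$ and $0\le\beta<1$. Then $R(t)e_3\to-e_3$ from a nonempty open set of initial attitudes.
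\end{itemize}
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{app:ex}.
\end{proof}

The bias may be constant, or it may even tend to zero. The eigenvalue test detects this fragility. The upside-down attitudes $\{Re_3=-e_3\}$ form a circle of equilibria, with eigenvalues $0$, $-2\eta h_1(R_{11})$ and $-2\eta h_2(R_{11})$. The largest is always at least $\eta/2$. However, the upper two coincide at $R_{11}=0$, and the lower two coincide where $h_1=0$. Hence $p_*=3$, and the sum in \eqref{eqn:test} equals $-3\eta$ at $R_{11}=1$.

\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:rate}: Lower Bounds}\label{app:low}

We bound the volume of a tube around a sequence of points of $K$, and then count the tubes. All terms of \eqref{eqn:rate} scale in the same way under a change of time unit. We may therefore assume that the factor in \eqref{eqn:sep} is at most $\frac12$ at $t=1$. Put $g_j(y)=\int_0^1\sigma_j(\varphi_t(y))\,dt$.

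\paragraph{Volume of a Tube}
Given $\epsilon>0$, we claim that there are $r,C>0$ such that
\begin{align}
&\vol\{x\,|\,\dist(\varphi_i^\Delta(x),y_i)<r,\ i=0,\ldots,k\}\nonumber\\
&\qquad\le C\exp\Big(\epsilon k-\sum_{i<k}g_j(y_i)\Big)\label{eqn:tube}
\end{align}
for all $j$, all $y_0,\ldots,y_k\in K$, and all $\Delta\in\DD_r$. This is trivial if $j=0$ or the tube is empty. Otherwise $\dist(\varphi_1(y_i),y_{i+1})=O(r)$. Below, $o(1)$ is uniform as $r\to0$.

For each $y\in K$, choose an orthonormal basis of every summand of the splitting. Together they define $L_y:\Re^n\to\mathsf T_y\M$, and $L_y^{\pm1}$ are uniformly bounded. In the chart $\exp_y\circ L_y$, the $r$-ball about $y$ lies in a Euclidean ball of radius $r'=Cr$. Write $\Re^n=\Re^p\times\Re^{n-p}$, where the first factor represents $E_1\oplus\cdots\oplus E_j$.

Let $f_i$ be the solution map from time $i$ to time $i+1$, in the charts at $y_i$ and $y_{i+1}$. Frames at nearby points of $K$ differ by a block orthogonal matrix, up to $o(1)$. With Gronwall's inequality, this gives $Df_i=D_i+o(1)$ on the ball of radius $2r'$. Here $D_i=\operatorname{diag}(P_i,Q_i)$, the matrices $D_i^{\pm1}$ are uniformly bounded, and
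\begin{align*}
\|Q_i\|\,\|P_i^{-1}\|\le\tfrac12,\qquad|\det P_i|=e^{g_j(y_i)}.
\end{align*}
Multiply the remainder $f_i(\xi)-f_i(0)-D_i\xi$ by a cutoff at scale $r'$. We obtain a map $\tilde f_i$ that equals $f_i$ on the ball of radius $r'$ and satisfies $D\tilde f_i=D_i+o(1)$ on all of $\Re^n$.

Consider the graph of a $C^1$ map $\Re^p\to\Re^{n-p}$ with slope at most one. The map that $\tilde f_i$ induces on its first coordinate has derivative $P_i+o(1)$. For small $r$, it is a diffeomorphism of $\Re^p$ with Jacobian at least $e^{g_j(y_i)-\epsilon}$. The image is again a graph, with slope at most $\frac12+o(1)\le1$.

Apply this $k$ times to a plane $\Re^p\times\{v\}$. The composite map of $\Re^p$ is injective, its Jacobian is at least $\exp\sum_{i<k}(g_j(y_i)-\epsilon)$, and it sends the points of the tube into a ball of radius $r'$. This bounds the $p$-dimensional volume of each slice of the tube. Integration over $\|v\|\le r'$ proves \eqref{eqn:tube}.

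\paragraph{Counting the Tubes}
Taking a weighted geometric mean, \eqref{eqn:tube} also holds for $g=\sum_jw_jg_j$. By the spanning set definition of pressure~\cite[Ch.~9]{Wal}, there are an integer $m$ and a finite set $\mathcal Y\subset K$ with
\begin{align*}
\sum_{y\in\mathcal Y}\exp\Big(-\sum_{i<m}g(\varphi_i(y))\Big)\le e^{m(P(-\sigma_w)+\epsilon)},
\end{align*}
such that every orbit in $K$ is within $r/2$ of an orbit from $\mathcal Y$ at the times $0,\ldots,m-1$.

Choose $V$ and $\delta\le r$ so small that a solution of \eqref{eqn:sys} starting in $V$, at any time, stays for $m$ time units at distance less than $r/2$ from an orbit in $K$. A solution that stays in $V$ on $[0,km]$ then lies in the tube determined by a word in $\mathcal Y^k$. Summing \eqref{eqn:tube} over the words,
\begin{align*}
S(V,\delta,km)\le Ce^{km(P(-\sigma_w)+2\epsilon)}.
\end{align*}
Since $S$ is nonincreasing in time and $\epsilon$ is arbitrary, $\rho(K)\ge-P(-\sigma_w)$.

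The variational principle gives $-P(-\sigma_w)\ge\min_\nu\int\sigma_w\,d\nu-h(K)$. By the minimax theorem, $\max_w\min_\nu\int\sigma_w\,d\nu=\kappa(K)$. This proves the first two inequalities of \eqref{eqn:rate}.

\subsection{Proof of Proposition \ref{prop:rate}: Upper Bound}\label{app:up}
\setcounter{paragraph}{0}

We construct a closed chain along which the exponents in each $E_i$ are nearly equal, and realize it as a periodic solution. Fix $o\in K$, small numbers $\delta,\epsilon>0$, and a measure $\nu$ that attains \eqref{eqn:kappa}. Write $\chi_i=\chi_i(\nu)$ and $n_i=\dim E_i$.

\paragraph{Loops}
A \emph{loop} is a $\delta$-chain in $K$ from $o$ to $o$, together with a linear map across each jump. This map must be within $\delta$ of parallel transport, and it must send each $E_i$ isometrically onto $E_i$. The \emph{monodromy} $\Phi$ is the product of these maps and the derivatives of the flow segments. It has blocks $\Phi_i$ acting on $E_i(o)$, and $\log|\det\Phi_i|$ is the integral of $s_i$ along the segments. Loops can be concatenated.

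By continuity of the bundles, every sufficiently small jump admits such a map. It can be chosen to carry a given line in $E_i$ to any given sufficiently close line in $E_i$. Also, in a compact chain transitive set, any two points are joined by chains of a given accuracy and uniformly bounded length. This has two consequences.

First, by Proposition~\ref{prop:Sel}(ii), any line in $E_i(o)$ is carried to any other by the monodromy of a loop whose duration is bounded in terms of $\delta$. We call these \emph{turning loops}.

Second, there are loops of arbitrarily large duration $T$ with
\begin{align}
\big|\log|\det\Phi_i|-n_i\chi_iT\big|\le\epsilon T/3\quad\text{for all }i.\label{eqn:det}
\end{align}
To see this, approximate $\nu$ by a finite convex combination of ergodic measures. Follow a generic orbit of each for a long time proportional to its weight, and join the pieces by chains of bounded length.

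\paragraph{Equalizing the Singular Values}
Let $a_{i,1}\ge\cdots\ge a_{i,n_i}$ be the logarithms of the singular values of $\Phi_i$, with mean $\bar a_i$. Define
\begin{align*}
\Theta(\Phi)=\sum_i\sum_{k=1}^{n_i-1}\Big(\log\|\wedge^k\Phi_i\|-\frac{k}{n_i}\log|\det\Phi_i|\Big).
\end{align*}
Each term is nonnegative and is subadditive under products. The terms with $k=1$ and $k=n_i-1$ show that $|a_{i,k}-\bar a_i|\le\Theta$ for all $i,k$.

Suppose that some $n_i>1$. Choose $(i,k)$ with the largest gap $\Gamma=a_{i,k}-a_{i,k+1}$. Then $\Theta\le n^3\Gamma$. Take orthonormal bases with $\Phi_iv_l=e^{a_{i,l}}u_l$, and a turning loop whose monodromy $B$ carries $\Re u_1$ to $\Re v_{n_i}$. With $\mathbf u=u_1\wedge\cdots\wedge u_k$ and $\mathbf v=v_1\wedge\cdots\wedge v_k$,
\begin{align*}
\wedge^k\Phi_i=\|\wedge^k\Phi_i\|\,(\mathbf u\mathbf v^T+Z),\qquad\|Z\|\le e^{-\Gamma}.
\end{align*}
Since $B_iu_1$ is orthogonal to $v_1,\ldots,v_k$, we have $\mathbf v^T(\wedge^kB_i)\mathbf u=0$. The leading term of the next product therefore vanishes, and
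\begin{align*}
\|\wedge^k(\Phi_iB_i\Phi_i)\|\le3e^{-\Gamma}\|\wedge^kB_i\|\,\|\wedge^k\Phi_i\|^2.
\end{align*}
Using subadditivity for the other terms,
\begin{align}
\Theta(\Phi B\Phi)\le(2-n^{-3})\,\Theta(\Phi)+C_\delta,\label{eqn:Theta}
\end{align}
where $C_\delta$ does not depend on $\Phi$.

Start with a loop of duration $T_0$ satisfying \eqref{eqn:det}, and iterate $\Phi\mapsto\Phi B\Phi$. The duration at least doubles at each step, so $\Theta/T\to0$ by \eqref{eqn:Theta}. The duration and each $\log|\det\Phi_i|$ double up to a bounded error. After $m$ steps, their quotients by $2^m$ thus differ from their initial values by a bounded amount. Hence $T^{-1}\log|\det\Phi_i|$ changes by $O(1/T_0)$, uniformly in $m$. Taking $T_0$ and then $m$ large, we obtain a loop with
\begin{align}
|a_{i,k}-\chi_iT|\le\epsilon T\quad\text{for all }i,k.\label{eqn:equal}
\end{align}
If every $n_i=1$, this already follows from \eqref{eqn:det}.

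\paragraph{Realization by an Input}
Consider one step of the loop, with duration $\tau\in[1,2]$ and a jump from $z$ to $y'$. For $W=\sum_k\xi_kY_k$, let $\psi^W_s$ be its flow. The map $\xi\mapsto(\psi_1^W(z),D\psi_1^W(z))$ is a submersion at $\xi=0$, by the choice of the $Y_k$. By compactness of $K$, there is $\xi=O(\delta)$ such that $\psi^W_1$ takes $z$ to $y'$ with the prescribed linear map as its derivative.

The maps $\psi^W_{t/\tau}\circ\varphi_t$, $0\le t\le\tau$, form the flow of
\begin{align*}
X_t=(\psi^W_{t/\tau})_*X+W/\tau,
\end{align*}
and $X_t-X=O(\delta)$ in the $C^1$ norm near $K$. Doing this for every step gives a closed solution $x_*(t)$ of $X_t$, within $O(\delta)$ of $K$, with period $T$ and monodromy $\Phi$.

Let $a\in[0,\delta]$. Choose $u(t)$ of least norm such that, at the point $x_*(t)$, the field $\sum_ku_kY_k$ has value $X_t-X$ and covariant derivative $\nabla(X_t-X)-aI$. This input is periodic and piecewise continuous, and $\|u\|_\infty=O(\delta)$ with a constant independent of the loop. The curve $x_*$ solves \eqref{eqn:univ}, with monodromy $e^{-aT}\Phi$. By decreasing $\delta$, we can place $x_*$ in any prescribed neighborhood $V$ and the perturbation in any prescribed class $\DD_{\delta'}$.

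\paragraph{Trapped Volume}
If $\kappa(K)=0$, then every $\chi_i\le0$ by \eqref{eqn:plus}. With $\epsilon<a=\delta$, \eqref{eqn:equal} shows that $x_*$ is exponentially stable. This proves the last claim of the proposition.

In general, choose $a$ so that no eigenvalue of $e^{-aT}\Phi$ has modulus one. Let $\Lambda$ be the product of the moduli that exceed one. Weyl's inequality in each block, \eqref{eqn:equal} and \eqref{eqn:plus} give $\Lambda\le e^{(\kappa(K)+n\epsilon)T}$.

Take a small box $B^u\times B^s$ about the fixed point $o$ of the period map, in norms adapted to its unstable and stable spaces. Solutions starting in the box stay in $V$ for one period. The image of a graph over $B^u$, lying in the box and of slope at most one, contains another such graph. The Jacobian of the induced map on the first coordinate is at most $\Lambda e^\epsilon$. Thus, on each slice $B^u\times\{v\}$, the points that remain in the box for $k$ iterates have measure at least $c(\Lambda e^\epsilon)^{-k}$. Integrating over $v$, and using $T\ge1$,
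\begin{align*}
S(V,\delta',kT)\ge c\,e^{-(\kappa(K)+(n+1)\epsilon)kT}.
\end{align*}
Since $V$, $\delta'$ and $\epsilon$ are arbitrary, $\rho(K)\le\kappa(K)$.

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}
\setcounter{paragraph}{0}

\paragraph{Necessity}
Letting $T\to\infty$ in (iii) gives (i).

For any input channel, $f(\cdot,u)-X$ is $O(\|u\|)$ in the $C^1$ norm near $N$. So (i) provides a strictly decreasing sequence $\delta_k\to0$ such that $\|u\|_\infty\le\delta_k$ implies $\limsup\dist(x(t),A)\le1/k$ almost everywhere. Any class $\mathcal K$ function with $\gamma(\delta_{k+1})\ge1/k$ gives (ii).

If (iv) fails, then $\kappa(K)=0$ for some undesired component. Apply Proposition~\ref{prop:rate} with $V$ at positive distance from $A$. Arbitrarily small inputs in \eqref{eqn:univ} keep an open set of solutions in $V$, so (ii) fails.

\paragraph{Almost Closed Segments}
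It remains to prove (iv)$\Rightarrow$(iii). Given $U$, a small sublevel set of a smooth Lyapunov function for $A$~\cite{Wil} gives a compact neighborhood $U_0\subset U$ of $A$ that is positively invariant for all $\Delta\in\DD_\delta$, when $\delta$ is small.

By Proposition~\ref{prop:rate}, each undesired component has an open neighborhood $V$ for which $S(V,\delta,T)$ decays exponentially for some $\delta$. Since chain equivalence is closed, the union of the components contained in a given open set is relatively open in the chain recurrent set. By compactness, there are open sets $V_1,\ldots,V_q$ such that every component lies in one of them or in the interior of $U_0$, and
\begin{align}
S(V_l,\delta,T)\le Ce^{-\lambda_0T}\label{eqn:loc}
\end{align}
with common constants $\delta,C,\lambda_0>0$.

We claim that, after decreasing $\delta$, the following holds for all $\Delta\in\DD_\delta$. A solution segment in $N$ with positive integer duration, whose endpoints are within $\delta$ of each other, lies entirely in $U_0$ or in a single $V_l$.

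Otherwise there are counterexamples with $\delta\to0$. Their samples at integer times form closed $O(\delta)$-chains. Along a subsequence, the sets of samples converge in the Hausdorff metric. Any two points of the limit are chain equivalent, so the limit lies in one component. That component is invariant, so the whole segments eventually lie in any given neighborhood of it. This is a contradiction.

\paragraph{Decomposition of a Solution}
Partition $N$ into $m$ cells of diameter at most $\delta$. Let $T$ be a large integer, and suppose that $\varphi^\Delta_T(x)\notin U_0$. Then the solution avoids $U_0$ on $[0,T]$.

Put $t_0=0$. Given $t_i$, let $t_i+\tau_i$ be the last integer time in $[t_i,T]$ at which the solution is in the same cell as at time $t_i$. Put $t_{i+1}=t_i+\tau_i+1$. No cell is used twice, so $t_k=T+1$ for some $k\le m$. By the claim, each segment $[t_i,t_i+\tau_i]$ with $\tau_i>0$ lies in a single $V_l$.

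\paragraph{Volume Estimate}
Put $a=b/\lambda_0$ and $s=T/(m(1+a)^m)-1$, which is positive for large $T$. If $\tau_i\le at_i+s$ for all $i$, then $t_{i+1}\le(1+a)t_i+s+1$. This gives $t_k\le m(1+a)^m(s+1)=T$, which is false.

Hence the solution stays in some $V_l$ throughout $[t,t+at+s]$, for some integer $t\in[0,T]$. The class $\DD_\delta$ is invariant under time shifts. By \eqref{eqn:Liou} and \eqref{eqn:loc}, the initial states with this property for given $t$ and $l$ have volume at most
\begin{align*}
Ce^{bt}e^{-\lambda_0(at+s)}=Ce^{-\lambda_0s}.
\end{align*}
The sum over $t$ and $l$ is at most $Cq(T+1)e^{-\lambda_0s}$, which decays exponentially in $T$. Positive invariance of $U_0$ now gives (iii).

\subsection{Proofs of Propositions \ref{prop:eig} and \ref{prop:cat}}\label{app:eig}
\setcounter{paragraph}{0}

\paragraph{Eigenvalue Test}
On $K$ the entropy is zero, every probability measure is invariant, and $D\varphi_t(x)=e^{tDX(x)}$. If $0<p<n$ is a gap index, the spectral subspaces of the first $p$ eigenvalues and of the remaining ones depend continuously on $x$. They are exponentially separated, uniformly by compactness. Conversely, an exponentially separated splitting whose first summand has dimension $p$ forces $\alpha_p>\alpha_{p+1}$ on $K$.

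By Proposition~\ref{prop:Sel}(i), the gap indices are exactly the dimensions $p$ of the bundles $E_1\oplus\cdots\oplus E_j$, and $\sigma_j=\alpha_1+\cdots+\alpha_p$. Now \eqref{eqn:eigrate} follows from Proposition~\ref{prop:rate}, and \eqref{eqn:crit} becomes \eqref{eqn:test}.

\paragraph{Concatenation}
The estimate \eqref{eqn:Liou} holds for the switched system, with the largest $b$ of the modes. Apply (iii) from time $t_i$, pull the exceptional set back to time zero, and sum over $i$. This proves (a).

For (b), there is $a>0$ such that almost every solution is within $C_xe^{-at_1}$ of $A_1$ at time $t_1$, where $C_x$ depends on the initial state. The $X_2$-orbit of $A_1$ stays outside the basin of $A_2$, and hence at positive distance from $U_2$. Under $X_2$, nearby solutions separate by at most a factor $e^{a't}$ in time $t$, for some $a'>0$. If $c<a/a'$, almost every solution therefore misses $U_2$ on $[t_1,(1+c)t_1]$ for all large $t_1$. Dominated convergence gives (b).

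\subsection{Proof of Proposition \ref{prop:att}}\label{app:att}
\setcounter{paragraph}{0}

We show that a solution which settles late must stay near the rotations by $180^\circ$, and we reduce the dynamics there to \eqref{eqn:sys}. The changes of variables between $(R,\Omega)$, $(R_e,e_\Omega)$ and $(R_e,e_A)$ preserve volume. We use the identities~\cite{LLM}
\begin{gather*}
\dot\Psi=e_R\cdot e_\Omega,\qquad\|e_R\|^2=\Psi(2-\Psi),\\
\dot e_R=Ge_\Omega,\quad G=\tfrac12\big((\tr R_e)I-R_e^T\big),\quad\|G\|\le1.
\end{gather*}

\paragraph{Reduced Kinematics}
On $\SO$, let $X(R_e)=-c_2R_e(J^{-1}e_R)^\wedge$. The set $K=\{\exp(\pi\hat s)\,|\,\|s\|=1\}$ is a compact connected set of equilibria. On it $G=-ss^T$, so the linearization is $c_2J^{-1}ss^T$. Its eigenvalues are $c_2s^TJ^{-1}s$, $0$ and $0$. Proposition~\ref{prop:eig} gives $\rho(K)=c_2/\lambda_M(J)$. By \eqref{eqn:lam}, there are $V$ and $\delta$ with
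\begin{align}
S(V,\delta,T)\le Ce^{-\lambda T}.\label{eqn:SV}
\end{align}

From \eqref{eqn:cl},
\begin{align}
J\dot e_A=-(k_\Omega I-c_2G)e_A+g(R_e)+\mu_R+\Delta_R,\label{eqn:eA}
\end{align}
where $g=-k_Re_R+c_2(k_\Omega I-c_2G)J^{-1}e_R$. Put $\delta_1=(\delta_R-\delta_0)/2$. Decrease $r$ so that $r<\frac12$, $\{\Psi>1,\|e_R\|\le r\}\subset V$, and $\|g\|\le\delta_1$ wherever $\|e_R\|\le2r$.

\paragraph{Lyapunov Analysis}
Let $z=(\|e_R\|^2+\|e_\Omega\|^2)^{1/2}$ and $w=\lambda_m(W_2)$. Following~\cite{LLM}, put
\begin{align*}
\mathcal V=\tfrac12e_\Omega\cdot Je_\Omega+k_R\Psi+c_2e_R\cdot e_\Omega.
\end{align*}
This function is bounded below. Differentiating along \eqref{eqn:cl} gives, on the whole state space,
\begin{align*}
\dot{\mathcal V}\le-wz^2+e_A\cdot(\mu_R+\Delta_R)\le-wz^2+\epsilon_R.
\end{align*}
For $a<1$, the set $\{z\le a\}$ is the disjoint union of closed sets $Z_a^0$, where $\Psi<1$, and $Z^\pi_a$, where $\Psi>1$. On them, $|\mathcal V|\le C_0a^2$ and $|\mathcal V-2k_R|\le C_0a^2$, respectively.

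Put $a=(2\epsilon_R/w)^{1/2}$, and assume $a\le r/2$. Where $z\ge a$, we have $\dot{\mathcal V}\le-wz^2/2\le-\epsilon_R$. So every solution with $\|e_\Omega(0)\|\le B$ reaches $\{z\le a\}$ by a common time $T_0$. Each later excursion from this set lasts at most a common time $T_1$.

On $\{z\le r\}$, the rate of change of $z$ is bounded independently of $\epsilon_R$, because $\|\mu_R\|\le\delta_R$. An excursion that reaches $z=r$ crosses $r/2\le z\le r$, and so lowers $\mathcal V$ by at least $cr^3$, with $c$ independent of $\epsilon_R$. Take $\epsilon_R$ so small that $2C_0a^2<cr^3$.

Such an excursion cannot start in $Z^0_a$, since it would end with $\mathcal V<-C_0a^2$. If it starts in $Z_a^\pi$, it must end in $Z_a^0$. On $Z^0_r$ we have $\Psi+\|e_\Omega\|^2\le r^2$. It follows that a solution which violates the tolerance at some time $t\ge T$ stays in $Z^\pi_r$ throughout $[T_0,T-T_1]$.

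\paragraph{Boundary Layer}
Multiply $g$ in \eqref{eqn:eA} by a smooth cutoff that equals one for $\|e_R\|\le r$ and zero for $\|e_R\|\ge2r$. This modified system agrees with \eqref{eqn:cl} on $Z_r^\pi$. In this paragraph, constants are independent of $\epsilon_R$.

Let $\|e\|_J^2=e\cdot Je$. Since $k_\Omega>c_2$ by \eqref{eqn:W2}, the modified system satisfies
\begin{align*}
\tfrac12\tfrac{d}{dt}\|e_A\|_J^2\le-\delta_1\|e_A\|+\epsilon_R
\end{align*}
everywhere. Thus a layer $\{\|e_A\|_J\le C\epsilon_R\}$ is positively invariant, and it is reached from $Z^\pi_r$ within a bounded time $T_2$. In the layer, the symmetric matrix $\partial\mu_R/\partial e_A$ has eigenvalues at most
\begin{align*}
-\frac{\delta_R^2\epsilon_R}{(\delta_R\|e_A\|+\epsilon_R)^2}\le-\frac{c}{\epsilon_R}.
\end{align*}

Let $(\xi,\zeta)$ be a variation of $(R_e,e_A)$ along a solution in the layer, with $\xi$ left-trivialized. By \eqref{eqn:DR},
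\begin{align*}
\|\dot\xi\|&\le C(\|\xi\|+\|\zeta\|_J),\\
\tfrac{d}{dt}\|\zeta\|_J&\le-\frac{c}{\epsilon_R}\|\zeta\|_J+C(\|\xi\|+\|\zeta\|_J).
\end{align*}
The ratio $y=\|\zeta\|_J/\|\xi\|$ then satisfies $\dot y\le-cy/\epsilon_R+C(1+y)^2$. If initially $\zeta=0$ and $\xi\ne0$, then for small $\epsilon_R$ we have $y\le4C\epsilon_R/c<1$ at all later times, and $\xi$ never vanishes.

\paragraph{Volume Estimate}
At time $t_0=T_0+T_2$, consider a slice $\SO\times\{e_A=v\}$ of the layer, and evolve it by the modified system. By the last paragraph, $R_e(t_0)\mapsto R_e(t)$ is a local diffeomorphism of $\SO$. It is homotopic to the identity, so it is a covering of degree one, and hence a diffeomorphism.

The image of the slice is therefore a graph $e_A=\omega_v(t,R_e)$, where $\omega_v$ and its derivative in $R_e$ are $O(\epsilon_R)$. On this graph,
\begin{align*}
\dot R_e=X(R_e)+R_e\,\hat\omega_v(t,R_e).
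\end{align*}
For small $\epsilon_R$, the last term belongs to $\DD_\delta$. By \eqref{eqn:SV}, the points of the slice that stay in $Z^\pi_r$ until time $T-T_1$ have measure at most $Ce^{-\lambda(T-T_1-t_0)}$.

Integrate over $v$, and pull the resulting set back from time $t_0$ to time zero under \eqref{eqn:cl}. For fixed $\epsilon_R$, the divergence of \eqref{eqn:cl} is bounded, so this multiplies volume by a bounded factor. This proves the estimate. No smallness condition on $\epsilon_R$ involved $B$, so the last claim follows by letting $T\to\infty$ and then $B\to\infty$.

\subsection{Proof of Proposition \ref{prop:ex}}\label{app:ex}
\setcounter{paragraph}{0}

\paragraph{Critical Points}
In terms of a unit quaternion $(q_0,q_1,q_2,q_3)$, we have $F=6q_0^2+2q_3^2$. The critical points of $-F^2$ are a nondegenerate minimum at $I$, a nondegenerate saddle at $\exp(\pi\hat e_3)$, and the circle $K=\{q_0=q_3=0\}=\{Re_3=-e_3\}$. The differential of $H$ vanishes at all of them. Put $r^2=q_0^2+q_3^2$. For small $\eta$, the first two points are the only critical points of $\Psi_\eta$ with $r\ge\frac12$, and they keep their types.

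For $r\le\frac12$, use local coordinates $(\theta,q_0,q_3)$ with
\begin{align*}
(q_1,q_2)=\sqrt{1-r^2}\,\big(\cos\tfrac\theta2,\sin\tfrac\theta2\big).
\end{align*}
The entries $R_{13}=2(q_1q_3+q_0q_2)$ and $R_{23}=2(q_2q_3-q_0q_1)$ are odd in $(q_0,q_3)$, and $R_{11}=\cos\theta+O(r^2)$ is even. So the Taylor expansion of $H$ in $(q_0,q_3)$ consists of a quadratic form and terms of order at least four. With $Y=q_0\partial_{q_0}+q_3\partial_{q_3}$,
\begin{align*}
(Y^2-2Y)\Psi_\eta=-8F^2+\eta\,O(r^4).
\end{align*}
Since $F\ge2r^2$, this is negative for $0<r\le\frac12$ when $\eta$ is small. At a critical point in this region, it equals the Hessian evaluated on $(Y,Y)$.

Put $y=(y_1,y_2)=(R_{13},R_{23})$. The map $R\mapsto Re_3$ is a Riemannian submersion onto the unit sphere, so $\nabla y_i\cdot\nabla y_j=\delta_{ij}-y_iy_j$. On $K$, the Hessian of $\Psi_\eta$ is $2\eta(h_1dy_1^2+h_2dy_2^2)$. It has a negative eigenvalue, because
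\begin{align*}
\min\{h_1(c),h_2(c)\}=c^2-|c|-\tfrac14\le-\tfrac14\quad\text{for }|c|\le1.
\end{align*}

For $d=0$, every solution converges to a critical point, by the {\L}ojasiewicz theorem. A solution that converges to an undesired one eventually lies in one of finitely many local center-stable manifolds, each of positive codimension. Such solutions form a null set, as in~\cite{PP}. This proves (i).

\paragraph{Effect of the Bias}
Near $K$, use the coordinates $(\theta,y_1,y_2)$. A rotation about the third body axis leaves $y$ fixed and changes $\theta$ at the rate $-d$. Thus \eqref{eqn:ex} becomes
\begin{align*}
\dot\theta&=-d(t)+O(\|y\|),\\
\dot y_i&=-2\eta\,h_i(\cos\theta)\,y_i+O(\|y\|^2).
\end{align*}
Let $\theta_0(t)=-\int_0^td$. Integration by parts gives $\int_0^t\cos(k\theta_0)=O((1+t)^\beta)$ for $k=1,2$. Since $h_i(\cos\theta)=\frac14+\frac12\cos2\theta\pm\cos\theta$, it follows that $\int_0^th_i(\cos\theta_0)=t/4+o(t)$.

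Let $a>0$ be small, and take $|\theta(0)|<a$ and $\|y(0)\|<a^2$. Suppose that
\begin{align}
\|y(s)\|\le ae^{-\eta s/3}\quad\text{for }0\le s\le t.\label{eqn:boot}
\end{align}
Then $|\theta-\theta_0|\le Ca$ on this interval. For small $a$ and $0\le s\le t$,
\begin{align*}
2\eta\int_s^th_i(\cos\theta)\ge0.4\,\eta(t-s)-0.05\,\eta t-C,
\end{align*}
where $C$ is independent of $a$ and $t$. Variation of constants in each scalar equation gives
\begin{align*}
\|y(t)\|&\le Ca^2e^{-0.35\eta t}\Big(1+\int_0^te^{(0.4-2/3)\eta s}\,ds\Big)\\
&\le Ca^2e^{-0.35\eta t}.
\end{align*}
For small $a$, this is strictly stronger than \eqref{eqn:boot}. By continuity, \eqref{eqn:boot} holds for all $t$. The solution therefore converges to $K$, which proves (ii).

\end{document}
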